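# Near-Greedy TD Learning on DAGs: A Short Convergence Proof and Its Exact Scope

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-valued policy offers a decision maker several near-equivalent actions in each state. Tang, Modi, Sjoding and Wiens (2020) learn such policies with a near-greedy temporal difference (TD) algorithm, and their main theorem asserts that it converges on acyclic problems with non-negative rewards. We give a short proof. We measure the noise at the solution and add all future noise to the current error, which leaves a deterministic averaging recursion. The only external result used is the martingale convergence theorem. The published statement needs one correction: it can fail when an action value lies exactly on the near-optimality threshold, as a three-state example shows. We identify the ties responsible and show that our proof covers every problem on which the published guarantee is true.

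## 1. Introduction

In clinical decision support, a short list of good treatments can be more useful than a single recommendation. Tang et al. (2020) learn such lists by changing one step of Q-learning. Their update bootstraps from the worst action whose estimate clears a near-optimality threshold. Their main result (Theorem 2 of their paper) says that, on a directed acyclic graph (DAG) with non-negative rewards, this algorithm converges under the usual step-size conditions.

Their argument moves backward through the graph. At each level, it waits until the action used in the backup stops changing and restarts the process at that random time. It then analyzes a noise-free sequence and a martingale separately.

We apply martingale convergence once, before the induction begins, and then work with one fixed run. This also isolates the single place where the threshold matters, and at that place the published statement has an exception. The paper contains:

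- a short, complete convergence proof that invokes no stochastic approximation theorem (Theorem 2),
- a counterexample to the unqualified statement (Example 1), and
- a converse: on every problem that Theorem 2 excludes, the published guarantee is false (Theorem 3).

For a given problem, only finitely many values of the sub-optimality margin are excluded. The whole convergence proof is in Section 3.2 and does not depend on the appendices.

## 2. Background

We work with a Markov decision process (MDP) with finite state and action sets $\mathcal S$ and $\mathcal A$ and a discount factor $\gamma\in[0,1]$. All values and estimates at terminal states are zero. A *pair* $(s,a)$ always has $s$ non-terminal. Sampling a pair returns a next state with law $p(\cdot\mid s,a)$ and a non-negative reward with mean $r(s,a)$ and finite variance. The optimal value functions are $V^*$ and $Q^*$.

We call $s'$ a *successor* of $(s,a)$, and of $s$, if $\gamma\,p(s'\mid s,a)>0$. Throughout, the transition graph is a DAG. We can therefore argue by backward induction, treating each state after its successors.

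### 2.1. Near-Greedy Set-Valued Policies

Set-valued policies and their worst-case values are due to Milani Fard and Pineau (2011). Song and Marrero (2026) extend them to uncertain models.

**Definition 1.** A *set-valued policy* (SVP) $\pi$ assigns a non-empty set $\pi(s)\subseteq\mathcal A$ to each state. Its worst-case values satisfy
$$Q^\pi(s,a)=r(s,a)+\gamma\,\mathbb E_{s'|s,a}V^\pi(s'),\qquad V^\pi(s)=\min_{a\in\pi(s)}Q^\pi(s,a).$$

**Definition 2** (Tang et al., 2020). Fix a margin $\zeta\in[0,1]$, and let $c(s)=(1-\zeta)V^*(s)$ be the *threshold* at $s$. An SVP is *near-greedy* if $\pi(s)=\{a:Q^\pi(s,a)\ge c(s)\}$ for all $s$.

Such a policy is $\zeta$-optimal, meaning that $V^\pi\ge(1-\zeta)V^*$.

### 2.2. Convergence of Tabular Methods

Backward induction on a DAG is also used by Wang et al. (2020) and Lubars et al. (2021) for Monte Carlo methods. For general step sizes, the noise is usually handled by quoting a theorem in the tradition of Robbins and Monro (1951). Even the elementary proof for Q-learning by Regehr and Ayoub (2021) does so. For a one-step MDP, that theorem is essentially the claim to be proved, so we do not assume it. We use only the following fact.

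**Martingale convergence** (Williams, 1991, §12.13). *Let $(\mathcal F_t)$ be a filtration, and let $X_t$ be square-integrable and $\mathcal F_{t+1}$-measurable, with $\mathbb E[X_t\mid\mathcal F_t]=0$. If $\sum_t\mathbb E[X_t^2\mid\mathcal F_t]<\infty$ almost surely, then $\sum_tX_t$ converges almost surely.*

The two devices that shorten the proof have precedents. Szepesvári and Littman (1999) compare a learning rule with one that bootstraps from the true solution. Shifting an iterate by a sum of future noise is a simple case of the perturbed state method (see Kushner and Yin, 2003).

## 3. Methods

### 3.1. Learning Near-Greedy SVPs

For $q\in\mathbb R^{\mathcal A}$, define the *backup*
$$F_s(q)=\begin{cases}\min\{q(a):q(a)\ge c(s)\}&\text{if }\max q\ge c(s),\\ \max q&\text{otherwise.}\end{cases}$$

At time $t$, a *schedule* selects a pair $(S_t,A_t)$ and a step size in $(0,1]$. These choices may be randomized and may depend on the past. As in Watkins and Dayan (1992), successive samples need not form one trajectory. Let $\mathcal F_t$ be the history up to and including these choices. Given $\mathcal F_t$, the reward and next state $(R_t,S_t')$ are a fresh sample from the selected pair.

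Let $\alpha_t(s,a)$ be the step size if $(s,a)$ is selected at time $t$, and zero otherwise. The near-greedy TD algorithm (Tang et al., 2020, Algorithm 1) starts from $Q_0=0$ and sets
$$Q_{t+1}(s,a)=(1-\alpha_t(s,a))\,Q_t(s,a)+\alpha_t(s,a)\,\big[R_t+\gamma V_t(S_t')\big],\tag{1}$$
where $V_t(s)=F_s(Q_t(s,\cdot))$. It recommends $\pi_t(s)=\{a:Q_t(s,a)\ge c(s)\}$. All estimates stay non-negative.

A schedule is *admissible* if it meets the step-size conditions of Tang et al.: almost surely, for every pair,
$$\sum_t\alpha_t(s,a)=\infty,\qquad\sum_t\alpha_t(s,a)^2<\infty.\tag{2}$$

### 3.2. Theoretical Analysis

We first construct the solution. This statement and its argument are due to Tang et al.

**Theorem 1.** *There is exactly one near-greedy SVP, $\pi^\zeta$.*

*Proof.* The values of any near-greedy SVP satisfy
$$Q^\zeta(s,a)=r(s,a)+\gamma\,\mathbb E_{s'|s,a}V^\zeta(s'),\qquad V^\zeta(s)=F_s(Q^\zeta(s,\cdot)).\tag{3}$$
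On a DAG this recursion has exactly one solution. It remains to check that $\pi^\zeta(s)=\{a:Q^\zeta(s,a)\ge c(s)\}$ is non-empty. If $V^\zeta\ge c$ at the successors of $s$, then $r\ge0$ gives $Q^\zeta(s,\cdot)\ge(1-\zeta)Q^*(s,\cdot)$. So $\pi^\zeta(s)$ contains every optimal action, and $V^\zeta(s)\ge c(s)$. ∎

The backup can jump when an entry crosses the threshold, which leads to the following definition.

**Definition 3.** A *tie* is a pair with $Q^\zeta(s,a)=c(s)>0$. It is *critical* if $\max_bQ^\zeta(s,b)>c(s)$ and $s$ is a successor of some pair.

**Theorem 2.** *For every admissible schedule, the following hold almost surely.*

*(a) If there is no critical tie, then $Q_t\to Q^\zeta$.*

*(b) If there is no tie, then also $\pi_t=\pi^\zeta$ for all large $t$.*

*Proof.* Consider the TD error of the solution,
$$w_t=R_t+\gamma V^\zeta(S_t')-Q^\zeta(S_t,A_t).$$
Given $\mathcal F_t$, it has mean zero by (3), and its variance is bounded by a constant. By (2) and martingale convergence, $\sum_t\alpha_t(s,a)w_t$ converges almost surely for every pair. Fix a run on which these series converge and (2) holds. We prove (a) on this run by backward induction.

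*Base case.* At terminal states, $Q_t=Q^\zeta=0$.

*Inductive step.* Fix a pair $(s,a)$ and write $\alpha_t=\alpha_t(s,a)$. At each successor $s'$, the vector $q_t=Q_t(s',\cdot)$ tends to $q=Q^\zeta(s',\cdot)$. It follows that $V_t(s')\to V^\zeta(s')$:

- If $c(s')=0$, or if no entry of $q$ equals $c(s')$, then $\pi_t(s')=\pi^\zeta(s')$ for large $t$. So $V_t(s')$ is eventually the minimum of $q_t$ over this fixed set.
- Otherwise $s'$ has a tie. It is not critical, so $\max q=c(s')=V^\zeta(s')$. The claim follows because $V_t(s')$ always lies between $c(s')$ and $\max q_t$.

Let $b_t=\gamma\,(V_t-V^\zeta)(S_t')$ when $(s,a)$ is selected, and $b_t=0$ otherwise. We have just shown that $b_t\to0$. The future noise $T_t=\sum_{k\ge t}\alpha_kw_k$ also tends to zero, as the tail of a convergent series. Add it to the error:
$$y_t=Q_t(s,a)-Q^\zeta(s,a)+T_t .$$
When $(s,a)$ is selected, the target in (1) is $Q^\zeta(s,a)+w_t+b_t$. Since $T_{t+1}=T_t-\alpha_tw_t$, the term $\alpha_tw_t$ cancels, leaving
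$$y_{t+1}=(1-\alpha_t)\,y_t+\alpha_t\,(b_t+T_t).\tag{4}$$
For any $\epsilon>0$, this gives $|y_{t+1}|-\epsilon\le(1-\alpha_t)(|y_t|-\epsilon)$ from some time $t_0$ on. By (2), $\prod_{t\ge t_0}(1-\alpha_t)=0$, so $\limsup|y_t|\le\epsilon$. Hence $y_t\to0$ and $Q_t(s,a)\to Q^\zeta(s,a)$.

For (b), the reasoning of the first bullet now applies at every state. ∎

*Remark.* The same proof covers two variants of the setting.

1. If only the mean rewards are non-negative, delete "$>0$" from Definition 3 and the case $c(s')=0$ from the first bullet.
2. If $\mathcal S$ is countable, with bounded depth and bounded rewards, the conclusions hold state by state. The estimates are then uniformly bounded, so $\bar b_t=\gamma\,\mathbb E_{s'|s,a}(V_t-V^\zeta)(s')\to0$ by dominated convergence. Use $\bar b_t$ in place of $b_t$, and $w_t+b_t-\bar b_t$ in place of $w_t$.

## 4. Results on Scope

**Can the condition on ties be dropped?** Tang et al. state their theorem without it. In that form the theorem is false, for both the values and the policy.

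**Example 1.** Let $\gamma=1$, $\zeta=\tfrac12$ and $\mathcal A=\{0,1,2\}$. Every action at state $u$ pays $0$ and leads to $s$. Action $a$ at $s$ pays $a$ and leads to a terminal state. Then
$$c(s)=1,\qquad\pi^\zeta(s)=\{1,2\},\qquad Q^\zeta(u,\cdot)=1.$$
Take any admissible schedule with step sizes below $1$. For instance, run complete episodes from $u$ with uniformly random actions, using step size $1/(n+1)$ for the $n$-th update of each pair. By (1),
$$Q_t(s,a)=a\Big(1-\prod_{k<t}\big(1-\alpha_k(s,a)\big)\Big).$$
The estimate $Q_t(s,1)$ approaches the threshold but never reaches it. So $\pi_t(s)=\{2\}$ for large $t$, and $V_t(s)\to2$. The targets at $u$ tend to $2$, and therefore $Q_t(u,\cdot)\to2\ne Q^\zeta(u,\cdot)$.

**Could a weaker condition suffice?** The published guarantee is made for all admissible schedules. Theorem 2 covers every MDP and margin for which it is true, whether convergence refers to the values or to the policy. The following converse is proved in Appendix A.

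**Theorem 3.** *(a) If there is a critical tie, then for some admissible schedule, almost surely $Q_t\not\to Q^\zeta$.*

*(b) If there is a tie, then for some admissible schedule, almost surely $\pi_t\ne\pi^\zeta$ infinitely often.*

**How many margins are excluded?** A tie forces $1-\zeta=Q^\pi(s,a)/V^*(s)$ for one of finitely many triples $(\pi,s,a)$. So, for each MDP, both conclusions of Theorem 2 hold for all but finitely many $\zeta$. Part (a) always holds at $\zeta=0$, where $Q^\zeta=Q^*$, and at $\zeta=1$, where $c=0$. Appendix B shows that adding a vanishing bonus to the reward removes all exceptions.

**How does the proof compare with the original?** Three components of the original argument are no longer needed.

- *Stabilizing the backup action.* The original uses two gaps: one between the worst retained action and the best rejected action, and one between the best and worst retained actions. It then restarts at a random time. We need only convergence of the backup value. In Example 1 both gaps at $s$ equal $1$, yet the backup settles on the wrong action, so this step is where the tie is missed.
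- *Moment bounds inside the induction.* The original noise involves $Q_t$, so its variance must be controlled at each level. Our $w_t$ involves only the solution.
- *Separate limits for drift and noise.* The original appeals to Robbins and Monro for a noise-free sequence, and asserts that the noise series sums to zero. Martingale convergence gives only a finite sum. Identity (4) handles both parts together and needs only that the tails vanish.

## 5. Conclusion

On a DAG, convergence of near-greedy TD learning follows from one convergent noise series per pair, continuity of the backup at the solution, and identity (4). The continuity step fails only at critical ties, and there the guarantee itself fails. The argument is asymptotic and does not address MDPs with cycles.

## A. Non-Convergence at Ties

We construct schedules that repeatedly push the tied estimates just below the threshold. They use knowledge of the MDP and the freedom to sample any pair at any time. We do not claim that every schedule fails.

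### A.1. Approaching the Solution from Below

A tie requires $\zeta<1$, which we now assume. Give each pair its own i.i.d. sequence of samples, and use step size $1/(n+1)$ for its $n$-th update. Its estimate after $n$ updates is then the sum of its targets divided by $n+1$. The schedule is admissible as long as every pair is updated infinitely often.

Write $Q$ and $V$ for the current estimates. We use two observations.

**(i)** If we keep updating a single pair $(x,a)$, its new targets are i.i.d. given the past. By the strong law of large numbers, its estimate tends to
$$m(x,a)=r(x,a)+\gamma\,\mathbb E_{s'|x,a}V(s').$$

**(ii)** Values equal to zero are always estimated exactly. Indeed, if $Q^*(x,a)=0$, the reward is almost surely zero and all successors have $V^*=0$. By induction, $Q_t(x,a)=0$ for all $t$. The proof of Theorem 1 gives $Q^\zeta\ge(1-\zeta)Q^*$ and $V^\zeta\ge(1-\zeta)V^*$. So $Q^\zeta(x,a)=0$ implies $Q_t(x,a)\equiv0$, and $V^\zeta(x)=0$ implies $V_t(x)\equiv0$.

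A *descendant* of $s$ is a state reached from $s$ by one or more successor steps.

**Lemma 1.** *Suppose that no descendant of $s$ has a critical tie, and let $\epsilon>0$. From any stage of the run, an almost surely finite sequence of updates achieves*
$$Q^\zeta(x,a)-\epsilon<Q(x,a)<Q^\zeta(x,a)\tag{5}$$
*simultaneously for all pairs with $Q^\zeta(x,a)>0$ such that $x$ is $s$ or a descendant of $s$.*

*Proof.* List these states with successors first, and induct along the list, for all $\epsilon$ at once. To treat $x$, first achieve (5) at the earlier states with a sufficiently small tolerance $\delta\le\epsilon$. Every successor $s'$ of $x$ with $V^\zeta(s')>0$ then satisfies
$$V^\zeta(s')-\delta<V(s')<V^\zeta(s').$$
To see this, note that $V^*(s')\ge V^\zeta(s')>0$, so $c(s')>0$. If $s'$ has no tie, the retained set is $\pi^\zeta(s')$, and (5) applies to each of its actions. If $s'$ has a tie, it is not critical. Then all estimates at $s'$ are below $c(s')=V^\zeta(s')$, and the backup returns the largest one.

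Now take each action with $Q^\zeta(x,a)>0$ in turn, and update $(x,a)$ until (5) holds. This changes no other pair's estimate. It takes finitely many updates in both of the following cases.

- Some successor of $(x,a)$ has $V^\zeta>0$. By the last display and (ii), $m(x,a)$ lies in the open interval in (5), so (i) applies.
- No successor has $V^\zeta>0$. By (ii), all past and future targets of the pair equal its rewards $X_1,X_2,\dots$, whose mean is $r=Q^\zeta(x,a)>0$. A centered i.i.d. random walk with finite variance is almost surely non-positive infinitely often. This is trivial for zero variance and otherwise follows from the law of the iterated logarithm. So the estimate $(X_1+\dots+X_n)/(n+1)$ is below $r$ infinitely often, and it tends to $r$. ∎

### A.2. Proof of Theorem 3

Both schedules run in rounds. Each round begins by updating every pair once, which ensures admissibility.

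*Part (b).* Choose a state $s$ that has a tie and whose descendants have none. End each round by applying Lemma 1. The tied action is then missing from $\pi_t(s)$, although it belongs to $\pi^\zeta(s)$.

*Part (a).* Choose a state $s$ that has a critical tie and whose descendants have no critical tie. Let $(u,a)$ be a pair with successor $s$. Let $g>0$ be the distance from $c(s)=V^\zeta(s)$ to the next larger entry of $Q^\zeta(s,\cdot)$.

In round $k$, apply Lemma 1 with $\epsilon=g/2$. The actions retained at $s$ are then exactly those whose true value exceeds $c(s)$, so
$$V(s)>V^\zeta(s)+g/2.$$
End the round by updating $(u,a)$ until its estimate is within $1/k$ of $m(u,a)$, which is possible by (i).

Suppose that $Q_t\to Q^\zeta$ on a run that completes every round. At any state $x$, each action outside $\pi^\zeta(x)$ eventually has an estimate below both the threshold and the largest estimate. The backup then uses an action in $\pi^\zeta(x)$, so $\liminf V_t(x)\ge V^\zeta(x)$. Along the ends of the rounds, we obtain
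$$\liminf Q(u,a)\ge Q^\zeta(u,a)+\gamma\,p(s\mid u,a)\,g/2>Q^\zeta(u,a),$$
a contradiction. ∎

## B. Removing the Exceptions with a Vanishing Bonus

Ties cause no harm when the estimates approach from above. A small change to the algorithm ensures this.

**Theorem 4.** *Consider an admissible schedule in which the $n$-th update of each pair has a deterministic step size $\alpha^{(n)}$. Add a deterministic bonus $\beta^{(n)}>0$ to the target of that update, where*
$$\beta^{(n)}\downarrow0,\qquad\sum_n\alpha^{(n)}\beta^{(n)}=\infty,\qquad\sum_n\big(\alpha^{(n)}/\beta^{(n)}\big)^2<\infty.$$
*Then, for every $\zeta\in[0,1]$, almost surely $Q_t\to Q^\zeta$ and $\pi_t=\pi^\zeta$ for all large $t$.*

For example, one can take $\alpha^{(n)}=n^{-\rho}$ with $\tfrac12<\rho\le1$, and $\beta^{(n)}=1/\log(n+1)$.

*Proof.* We show by backward induction that $Q_t(s,\cdot)$ tends to $Q^\zeta(s,\cdot)$ and is eventually at least $Q^\zeta(s,\cdot)$. These two properties give $\pi_t(s)=\pi^\zeta(s)$ for large $t$. Hence $V_t(s)$ also tends to $V^\zeta(s)$, eventually from above.

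Fix a pair, keep the notation of the proof of Theorem 2, and let $\beta_t$ be the bonus for its first update at or after time $t$. By induction, $b_t\to0$ and eventually $b_t\ge0$. Identity (4) becomes
$$y_{t+1}=(1-\alpha_t)\,y_t+\alpha_t\,(b_t+\beta_t+T_t),$$
so convergence follows as before.

By martingale convergence, $\sum_t\alpha_tw_t/\beta_t$ also converges almost surely. Since $\beta_t$ is non-increasing, summation by parts gives
$$|T_t|\le\beta_t\,\sup_{j\ge t}\Big|\sum_{k=t}^j\alpha_kw_k/\beta_k\Big|\le\beta_t/3$$
for large $t$. So $z_t=y_t-\beta_t/3$ eventually satisfies
$$z_{t+1}\ge(1-\alpha_t)\,z_t+\alpha_t\beta_t/3.$$
While $z_t$ is negative, it rises by at least $\alpha_t\beta_t/3$ per step, and these increments have infinite sum. Once non-negative, it stays non-negative. Therefore $Q_t(s,a)-Q^\zeta(s,a)=y_t-T_t\ge z_t\ge0$ for all large $t$. ∎
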